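# A one-step replica-symmetry-breaking lower bound on the minimum number of feedback arcs in sparse random digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum feedback arc density of sparse random digraphs has been estimated by replica-symmetric (RS) mean field theory. We prove that the one-step replica-symmetry-breaking (1RSB) energy is a lower bound on this density. The bound holds for every limiting degree distribution of finite mean and every pair of trial surveys that satisfies a concavity condition. For balanced regular random digraphs of arc density $\alpha$ we obtain it in closed form. It exceeds the RS prediction of Xu and Zhou at each of $\alpha=2,\dots,10$, so those nine predictions are not the true densities. For Erdős–Rényi digraphs we obtain an explicit bound that is positive for every $\alpha>1$. The proof is an interpolation that does not need the usual convexity of the interaction. We do not prove a matching upper bound.

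## 1 Introduction

A feedback arc set of a directed graph (digraph) $G$ is a set of arcs that meets every directed cycle. Its minimum size $\mathrm{fas}(G)$ is also the least number of arcs that fail to point forward in a linear ordering of the vertices. We consider random digraphs with $N$ vertices and $M\approx\alpha N$ arcs, where $\alpha$ is fixed and $N\to\infty$. The quantity of interest is the feedback arc density $\rho=\mathrm{fas}(G)/M$.

Building on [2], Xu and Zhou [1] estimated $\rho$ for three ensembles: balanced regular (BRR), regular (RR) and Erdős–Rényi (ER). They divided the vertices into $D$ layers, solved the RS equations and extrapolated in $D$. They found no tight rigorous bound to compare with. They proposed two further tasks: a 1RSB calculation, and a rigorous lower bound for the BRR ensemble.

The rigorous lower bounds we know come from union bounds. A union bound over orderings gives $\rho\ge\frac12-\sqrt{\ln N/(2\alpha)}$ for ER digraphs [3], which is empty at fixed $\alpha$. A union bound over cuts gives a positive constant at large degree, as used in property testing [4].

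Cavity predictions are normally turned into bounds by interpolation [5–8], and the resulting bounds are now known to be sharp for a class of diluted models [9, 10]. That method needs a convex interaction. An ordering constraint has an antisymmetric part, and the usual remainder term has no definite sign. Non-convex interactions have been treated in fully connected Gaussian models [11–13], but those results do not apply at a fixed degree.

In this paper we prove a 1RSB bound for the feedback arc set problem (Theorem 1) and evaluate it on the three ensembles (Theorems 2 and 3). For BRR digraphs with $\alpha=5$, the main example of [1], it gives $\rho\ge0.209$. The RS prediction is $0.2053$, and the best solution reported in [1] has density $0.2196$.

The proof uses several known ideas. Trial parameters are chosen during the interpolation, as in [14]. Arcs are removed in blocks, as in [15]. Concentration is obtained at a maximum point, as in [11]. Step 1 of Lemma 4 is a discrete relative of the martingale estimate on the Hessian of the Parisi solution [12, Lemma 3.6]. Convexity is replaced by two properties of ordering constraints, Lemmas 2 and 3.

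Section 2 defines the model and reduces it to finitely many layers. Section 3 states and proves the bound, and Sec. 4 applies it to the three ensembles. Section 5 lists the questions that remain.

## 2 Model

Give vertex $i$ a number $d_i^-$ of in-stubs and $d_i^+$ of out-stubs, with $\sum_i d_i^-=\sum_i d_i^+=M$. The digraph $G$ is obtained from a uniformly random matching of out-stubs to in-stubs. Loops and parallel arcs are allowed. We assume throughout that the empirical law of $(d_i^-,d_i^+)$ converges to a law $\pi$, and that

$$\frac MN\to\alpha=\sum_{k,l}k\,\pi(k,l)=\sum_{k,l}l\,\pi(k,l)\in(0,\infty).\tag{1}$$

In particular the degrees are uniformly integrable.

A configuration is a vector $h\in\{1,\dots,D\}^N$ of layers. We let feedforward arcs point upward, and as in [2] we charge for arcs inside a layer. The energy of an arc $(u,v)$ is thus $I_{uv}(h)=\mathbf 1[h_u\ge h_v]$. Let $E_D(G)$ be the minimum total energy.

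For general digraphs $E_D(G)$ need not be close to $\mathrm{fas}(G)$. For random digraphs it is.

**Lemma 1.** *For all $\varepsilon,y>0$ there is a $D$ such that, for large $N$,*

$$\mathbb P\big(E_D(G)>\mathrm{fas}(G)+\varepsilon M\big)\le e^{-yM}.$$

*Proof.* Ignore directions, and call an arc set $F$ *local* if each of its connected components has at most $\delta M$ arcs. We first show that, for small $\delta$, every local set becomes a forest after at most $\varepsilon M/2$ deletions, except with probability $e^{-yM}$.

Mark the stubs used by $F$, which can be done in at most $4^M$ ways. Condition on the marked stubs being matched among themselves, and reveal this matching one arc at a time, component by component. An arc closes a cycle only if the newly revealed stub lies in the current component.

If $F$ is local, that component carries at most $\delta M$ marked stubs of each kind. While this is so and at least $\varepsilon M/4$ arcs remain, a cycle is closed with conditional probability at most $4\delta/\varepsilon$. The total failure probability is therefore at most $4^M2^M(4\delta/\varepsilon)^{\varepsilon M/4}$. This is below $e^{-yM}$ for small $\delta$.

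Now cut an optimal ordering into $L$ consecutive blocks of nearly equal size. By uniform integrability, the arcs inside blocks form a local set when $L$ is large. Reduce this set to a forest, and choose integer vertex labels that increase by one along each forest arc. After a suitable common shift, the labels modulo $L'$ increase along all but $M/L'$ forest arcs.

Order the vertices first by block and then by residue. This gives a configuration with $D=LL'$ layers and energy at most $\mathrm{fas}(G)+\varepsilon M/2+M/L'$. Take $L'\ge2/\varepsilon$. ∎

We shall replace arcs by one-vertex constraints, called *thresholds*. For $x\in\{0,\dots,D\}$, a *deadline* at $u$ and a *release* at $v$ have the energies

$$S_{u,x}(h)=\mathbf 1[h_u>x],\qquad T_{v,x}(h)=\mathbf 1[h_v\le x].$$

They are related to the arc energy by

$$I_{uv}=\min_x\,(S_{u,x}+T_{v,x}).\tag{2}$$

## 3 The 1RSB bound

Fix a Parisi parameter $y>0$, and put $q=e^{-y}$ and $\kappa=(1-q)/y$. A *trial* is a pair of probability densities (surveys) $a,b$ on $[0,1]$. Release times $t,t_i$ have density $a$, deadlines $s,s_j$ have density $b$, and all are independent. A vertex with $k$ in-stubs and $l$ out-stubs has the cost

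$$V_{k,l}=\min_{\xi\in[0,1]}\Big(\#\{i\le k:t_i>\xi\}+\#\{j\le l:s_j<\xi\}\Big).$$

Put $Z_{k,l}=\mathbb E\,q^{V_{k,l}}$ and $Z_{\rm arc}=\mathbb E\,q^{\mathbf 1[s<t]}$. The zero-temperature 1RSB energy [16], with the same two surveys on every arc, is

$$\Phi(y,a,b)=-\frac1y\Big[\sum_{k,l}\pi(k,l)\ln Z_{k,l}-\alpha\ln Z_{\rm arc}\Big].$$

Define $f_*$, $g_*$ and $Q_*$ by

$$e^{-yf_*(\xi)}=\mathbb E\,q^{\mathbf 1[t>\xi]},\qquad e^{-yg_*(\xi)}=\mathbb E\,q^{\mathbf 1[s<\xi]},\qquad e^{-yQ_*}=Z_{\rm arc}.$$

The reweighted surveys

$$\hat a=a\,e^{-yg_*}/Z_{\rm arc},\qquad \hat b=b\,e^{-yf_*}/Z_{\rm arc}$$

are probability densities. Let $\hat A,\hat B$ be their distribution functions. We call the trial *admissible* if the curve $\xi\mapsto(\hat B(\xi),\hat A(\xi))$ is concave, meaning that the region under it,

$$\mathcal K=\{(S,T)\in[0,1]^2:\ S\ge\hat B(\xi)\text{ and }T\le\hat A(\xi)\text{ for some }\xi\},$$

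is convex. This holds whenever $\hat b/\hat a$ is non-decreasing, and in particular whenever $b/a$ is non-decreasing.

**Theorem 1.** *Assume (1). For every $y>0$ and every admissible trial,*

$$\limsup_{N\to\infty}\frac1N\ln\mathbb E\,e^{-y\,\mathrm{fas}(G)}\le-y\,\Phi(y,a,b).$$

*Hence, for every $\varepsilon>0$, the probability that $\mathrm{fas}(G)\le(\Phi-\varepsilon)N$ is exponentially small in $N$.*

The rest of this section is the proof.

### 3.1 The cost of one arc

A *profile* is a pair $(f,g)$ of functions on $\{0,\dots,D\}$, where $f$ is non-increasing from $1$ to $0$ and $g$ is non-decreasing from $0$ to $1$. They will be the costs of adding one deadline and one release. Write $(f\oplus g)(x,x')=f(x)+g(x')$.

For $\theta>0$ and a matrix $J(x,x')$ define

$$L_\theta(J)=\frac1{1-e^{-\theta}}\sum_{x=1}^D\Big(e^{-\theta J(x,x)}-e^{-\theta J(x-1,x)}\Big),\qquad Q_\theta(f,g)=-\frac1\theta\ln L_\theta(f\oplus g).$$

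Note that $L_\theta$ is linear in the entries $e^{-\theta J(x,x')}$.

**Lemma 2.** *For every profile, $0\le Q_\theta(f,g)\le\min_x(f(x)+g(x))$, and $Q_\theta(f,g)$ is non-decreasing in $\theta$.*

*Proof.* There are independent random layers $U_\theta,U'_\theta\in\{1,\dots,D\}$ such that

$$e^{-\theta f(x)}=\mathbb E\,e^{-\theta\mathbf 1[U_\theta>x]},\qquad e^{-\theta g(x)}=\mathbb E\,e^{-\theta\mathbf 1[U'_\theta\le x]}.$$

Explicitly, $\mathbb P(U_\theta=x)=(e^{-\theta f(x)}-e^{-\theta f(x-1)})/(1-e^{-\theta})$. It follows that

$$e^{-\theta Q_\theta}=\mathbb E\,e^{-\theta g(U_\theta)}=\mathbb E\,e^{-\theta\mathbf 1[U_\theta\ge U'_\theta]}=\mathbb E\,e^{-\theta f(U'_\theta-1)}.$$

The first claim follows from $\mathbf 1[U\ge U']\le\mathbf 1[U>x]+\mathbf 1[U'\le x]$.

Let $\vartheta<\theta$, and let $\|\cdot\|$ be the $L^{\theta/\vartheta}$ norm with respect to $U_\theta$. Minkowski's inequality gives

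$$e^{-\vartheta Q_\theta}=\Big\|\mathbb E_{U'_\vartheta}e^{-\vartheta\mathbf 1[U_\theta\ge U'_\vartheta]}\Big\|\le\mathbb E_{U'_\vartheta}\Big\|e^{-\vartheta\mathbf 1[U_\theta\ge U'_\vartheta]}\Big\|=\mathbb E\,e^{-\vartheta f(U'_\vartheta-1)}=e^{-\vartheta Q_\vartheta}.\qquad∎$$

The next lemma says where to place thresholds so that they cost at most a fixed amount more than an arc. This amount is

$$\Lambda=\int f_*\hat b+\int g_*\hat a-Q_*.$$

**Lemma 3.** *For every profile there is a non-decreasing map $x:[0,1]\to\{1,\dots,D\}$ such that*

$$\int f(x(\xi))\,\hat b(\xi)\,d\xi+\int g(x(\xi))\,\hat a(\xi)\,d\xi\le Q_y(f,g)+\Lambda.$$

*Proof.* We use a monotone transport, as in the standard proof of the Prékopa–Leindler inequality. For $z\in[0,1]$ let $x[z]$ be the least $x\ge1$ with $f(x)\le z$. Put $\gamma(z)=g(x[z])$ and $Q=Q_y(f,g)$. The definition of $Q$ says that $\kappa^{-1}e^{-y(z+\gamma(z)-Q)}$ is a probability density on $[0,1]$.

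Define $z(\xi)$ by

$$\kappa^{-1}\int_{z(\xi)}^1e^{-y(z+\gamma(z)-Q)}\,dz=\hat A(\xi).$$

Both $z(\cdot)$ and $f_*$ are absolutely continuous and decrease from $1$ to $0$. Almost everywhere,

$$-z'=\kappa\,\hat a\,e^{y(z+\gamma(z)-Q)},\qquad -f_*'=\kappa\,\hat a\,e^{y(f_*+g_*-Q_*)}.$$

Put

$$p=\frac{e^{-y(f_*+g_*-Q_*)}}{1-q},\qquad \Delta=(z+\gamma(z)-Q)-(f_*+g_*-Q_*).$$

Then $p'=\hat a-\hat b$, and

$$-p\,(z-f_*)'=\hat a\,\frac{e^{y\Delta}-1}{y}\ge\hat a\,\Delta.$$

Since $z-f_*$ vanishes at both ends, integration by parts gives $\int(z-f_*)(\hat a-\hat b)\ge\int\hat a\,\Delta$. This rearranges to

$$\int z\,\hat b+\int\gamma(z)\,\hat a\le Q+\Lambda.$$

Take $x(\xi)=x[z(\xi)]$ and use $f(x[z])\le z$. ∎

### 3.2 Comparing an arc with two thresholds

In a frustrated system the costs of two thresholds do not simply add. We therefore perturb the ground-state energy by a bounded amount. The perturbation is a long sequence of random deadlines, averaged with slowly varying Parisi parameters. Costs nearly add at most stages of this sequence, and Lemma 2 lets us carry an inequality from a large parameter down to $y$.

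**Lemma 4.** *Given $y,D,\varepsilon$ there is an $r$ with the following property. For every $N$ and every law $\mu$ on the vertices, there is a monotone functional $X$ of energy functions $H:\{1,\dots,D\}^N\to\mathbb R$ such that*

$$X(H+c)=X(H)+c,\qquad \min H\le X(H)\le\min H+r,$$

*and, for every $H$ and every vertex $v$,*

$$\mathbb E_{u\sim\mu}\,e^{-y[X(H+I_{uv})-X(H)]}\le\mathbb E_{u\sim\mu}\,L_y(J)+\varepsilon.\tag{3}$$

*Here $J(x,x')=X(H+S_{u,x}+T_{v,x'})-X(H)$.*

*Proof.* Choose $Y>y$ so large that $\sigma=\ln(D+1)/Y\le\min(1,\varepsilon/(2y))$. Below, $C$ denotes constants that depend only on $y,Y,D$. For a large even $r$ put $\eta=(2Y-y)/r$ and $y_i=y+i\eta$.

Let $\varphi$ be a sum of $n$ independent deadlines, where $\mathbb P(n=j)=2^{-j-1}$ for $j\ge0$. Each deadline has a $\mu$-distributed vertex and a uniform position in $\{0,\dots,D\}$. Define

$$X_r(H)=\min H,\qquad X_{i-1}(H)=-\frac1{y_i}\ln\mathbb E\,e^{-y_iX_i(H+\varphi)},\qquad X=X_0.$$

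These functionals are monotone and commute with adding constants. Since $\mathbb En=1$, Jensen's inequality gives $X_i\le X_{i-1}\le X_i+1$. It remains to prove (3).

Consider the Markov chain $H_0=H$, $H_i=H_{i-1}+\varphi_i$, in which $\varphi_i$ has the density

$$\exp\big(-y_i[X_i(H_{i-1}+\varphi)-X_{i-1}(H_{i-1})]\big)$$

with respect to the law of $\varphi$. Let $u\sim\mu$ be independent of the chain. For a function $\psi$ put $m_i(\psi)=X_i(H_i+\psi)-X_i(H_i)$. By construction,

$$\mathbb E\big[e^{-y_im_i(\psi)}\mid H_{i-1}\big]=e^{-y_im_{i-1}(\psi)}.\tag{4}$$

Set

$$f_i(x)=m_i(S_{u,x}),\qquad g_i(x)=m_i(T_{v,x}),\qquad J_i(x,x')=m_i(S_{u,x}+T_{v,x'}),$$

$$w_i=m_i(I_{uv})+\sigma,\qquad \delta_i=\max_{x,x'}|J_i-f_i\oplus g_i|.$$

Each $(f_i,g_i)$ is a profile. We follow the defect in (3) through

$$\Gamma_\theta(w,J)=e^{-\theta w}-L_\theta(J),\qquad \epsilon_i=\mathbb E\,\big(\Gamma_{y_i}(w_i,J_i)\big)_+.$$

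*Step 1: costs nearly add at most stages.* Fix $x,x'$ and put $\Delta_i=g_i(x')-g_{i-1}(x')\in[-1,1]$. By (4), $\mathbb E\,e^{-y_i\Delta_i}=1$. Since $e^{-z}\ge1-z+z^2/C$ for $|z|\le2Y$, we get $\mathbb E\Delta_i^2\le C\,\mathbb E\Delta_i$. The right side telescopes, so $\sum_i\mathbb E\Delta_i^2\le C$.

If $\varphi_i$ is replaced by $\varphi_i+S_{u,x}$, then $g_i(x')$ becomes $J_i(x,x')-f_i(x)$. Given $H_{i-1}$, the law of $\varphi_i+S_{u,x}$ is at most $2(D+1)e^{2Y}$ times the law of $\varphi_i$. The factor $2(D+1)$ comes from the law of $\varphi$, and $e^{2Y}$ comes from the density. Hence

$$\mathbb E\big(J_i(x,x')-f_i(x)-g_{i-1}(x')\big)^2\le C\,\mathbb E\Delta_i^2.$$

Summing over $i,x,x'$, we obtain

$$\sum_{i=1}^r\mathbb E\,\delta_i^2\le C.\tag{5}$$

*Step 2: the defect is small at a large parameter.* For $i\ge r/2$ and any functions $H^0,\dots,H^D$,

$$e^{-YX_i(\min_xH^x)}\le\sum_xe^{-YX_i(H^x)}.$$

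This is clear for $i=r$. It passes from $i$ to $i-1$ by Minkowski's inequality, because $y_i\ge Y$ and $e^{-YX_{i-1}(H)}$ is the $L^{y_i/Y}$ norm of $e^{-YX_i(H+\varphi)}$.

Together with (2) and Lemma 2, this gives

$$w_i\ge\min_xJ_i(x,x)\ge Q_{y_i}(f_i,g_i)-\delta_i.$$

Therefore $\epsilon_i\le C\,\mathbb E\delta_i$ for $i\ge r/2$. By (5), some index $i_*\ge r/2$ has $\epsilon_{i_*}\le C/\sqrt r$.

*Step 3: lowering the parameter.* Let $(f,g)$ be a profile, and let $w$ and the entries of $J$ lie in $[0,2]$. Put $\delta=\max|J-f\oplus g|$ and $w^*=Q_{y_i}(f,g)$.

On this bounded range $\Gamma_{y_{i-1}}-\Gamma_{y_i}$ is $C\eta$-Lipschitz in $(w,J)$. By the monotonicity in Lemma 2, it is non-positive at $(w^*,f\oplus g)$. Also $|w-w^*|\le C(|\Gamma_{y_i}(w,J)|+\delta)$. If $r$ is so large that $C\eta\le1$, it follows that at $(w,J)$

$$\Gamma_{y_{i-1}}\le\Gamma_{y_i}+C\eta\,|\Gamma_{y_i}|+C\eta\,\delta\le(1+C\eta)(\Gamma_{y_i})_++C\eta\,\delta.$$

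By (4) and the linearity of $L_\theta$, the quantity $\Gamma_{y_i}(w_{i-1},J_{i-1})$ is the conditional mean of $\Gamma_{y_i}(w_i,J_i)$ given $H_{i-1}$ and $u$. Thus

$$\epsilon_{i-1}\le(1+C\eta)\,\epsilon_i+C\eta\,\mathbb E\delta_{i-1}.$$

Iterate from $i_*$, using $r\eta\le2Y$, (5) and $\delta_0\le2$. The result is $\epsilon_0\le C/\sqrt r$. Removing the shift $\sigma$ from $w_0$ costs at most $y\sigma\le\varepsilon/2$, so (3) holds for large $r$. ∎

### 3.3 One interpolation step

Let $(H,\mu,\nu)$ be a random triple taking finitely many values, where $H$ is an energy function and $\mu,\nu$ are laws on the vertices. A *count vector* $n$ specifies the number of deadlines and the number of releases at each position $x$. Let $e_x$ and $e'_x$ be the corresponding unit vectors.

Add to $H$ a number $k$ of arcs and the thresholds specified by $n$. Given the triple, all their vertices are independent. Tails and deadlines use $\mu$, while heads and releases use $\nu$. Call the result $H_{k,n}$, and put $Z(k,n)=\mathbb E\,e^{-y\min H_{k,n}}$.

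**Lemma 5.** *Given $y,D,\varepsilon$ there is a constant $C_0$, independent of $N$ and of the triple, with the following property. There is a function $\Psi$ with $|\Psi-\ln Z|\le C_0$ such that, for every $(k,n)$, some deterministic non-decreasing map $x:[0,1]\to\{1,\dots,D\}$ satisfies*

$$\Psi(k+1,n)\le\mathbb E\,\Psi\big(k,\,n+e_{x(s)}+e'_{x(t)}\big)+y\Lambda+\varepsilon.$$

*Here $s\sim\hat b$ and $t\sim\hat a$ are independent.*

*Proof.* Take $X$ from Lemma 4 with a small error $\varepsilon'$, and put $\tilde Z(k,n)=\mathbb E\,e^{-yX(H_{k,n})}$. One more arc or threshold multiplies $\tilde Z$ by a factor in $[q,1]$.

For a large constant $\lambda$ and $\omega\in[0,\infty)^{2(D+1)}$ define

$$P(k,n;\omega)=\sum_\zeta\tilde Z(k,n+\zeta)\prod_j\frac{(\lambda\omega_j)^{\zeta_j}}{\zeta_j!},\qquad \Psi(k,n)=\max_\omega\Big[\ln P(k,n;\omega)-\frac\lambda2|\omega|^2\Big].$$

The sum is over count vectors $\zeta$. We have $|\Psi-\ln Z|\le yr+\lambda(D+1)=:C_0$.

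Fix a maximizer $\omega$ for $\Psi(k+1,n)$. Differentiating $P$ in $\omega_j$ adds one threshold of type $j$ and multiplies by $\lambda$. So $\partial_j\ln P\in[\lambda q,\lambda]$, and the maximizer has $\omega_j\in[q,1]$. The second-order condition is $\partial_j^2\ln P(k+1,n;\omega)\le\lambda$.

Regard the normalized terms of $P(k+1,n;\omega)$ as a law for $\zeta$. Under this law,

$$\mathrm{Var}\,\zeta_j=\omega_j^2\,\partial_j^2\ln P+\omega_j\,\partial_j\ln P\le2\lambda.$$

The law given by the terms of $P(k,n;\omega)$ is at most $1/q$ times this law. Its variances are therefore at most $2\lambda/q$.

Let $e^{-yf(x)}$, $e^{-yg(x')}$ and $e^{-yJ(x,x')}$ be the factors by which $P(k,n;\omega)$ changes when we add to $n$ the vectors $e_x$, $e'_{x'}$ and $e_x+e'_{x'}$, respectively. Then $(f,g)$ is a profile. The difference $e^{-yJ(x,x')}-e^{-y(f(x)+g(x'))}$ is the covariance of two distinct coordinates $\zeta_j,\zeta_{j'}$, divided by $\lambda^2\omega_j\omega_{j'}$. Hence

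$$\big|e^{-yJ(x,x')}-e^{-y(f(x)+g(x'))}\big|\le\frac2{\lambda q^3}.\tag{6}$$

Apply (3) to $H_{k,n+\zeta}$, multiply by $e^{-yX(H_{k,n+\zeta})}$, and average. By linearity,

$$P(k+1,n;\omega)\le P(k,n;\omega)\big(L_y(J)+\varepsilon'\big).$$

Write $c=\ln P(k,n;\omega)-\lambda|\omega|^2/2$. For small $\varepsilon'$ and large $\lambda$, (6) now gives

$$\Psi(k+1,n)\le c-yQ_y(f,g)+\varepsilon/2,$$

$$\Psi(k,n+e_x+e'_{x'})\ge c-y\big(f(x)+g(x')\big)-\varepsilon/2.$$

Average the second inequality using the map from Lemma 3. ∎

### 3.4 Proof of Theorem 1

Fix $\varepsilon>0$ and take $D$ from Lemma 1. Since $E_D(G)\le M$, that lemma gives

$$\mathbb E\,e^{-y\,\mathrm{fas}(G)}\le2e^{y\varepsilon M}\,\mathbb E\,e^{-yE_D(G)}.\tag{7}$$

*Replacing the arcs.* On the stubs of Sec. 2, form $k$ uniformly random arcs. Place the thresholds of a count vector $n$ on distinct, uniformly random remaining stubs, with deadlines on out-stubs and releases on in-stubs. The other stubs stay open. Let $W(k,n)$ be the mean of $e^{-y\min H}$, where $H$ is the resulting energy function.

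Fix an integer $K\ge2C_0/\varepsilon$, and suppose at least $\sqrt M$ stubs of each kind are open. Let $\mu$ and $\nu$ be the laws of the vertex of a uniform open out-stub and of a uniform open in-stub. For up to $K$ further stubs of each kind, sampling with replacement instead of without changes the mean by a factor $1+O(M^{-1/2})$. Applying Lemma 5 a total of $K$ times to $(H,\mu,\nu)$ therefore gives, for large $N$,

$$\ln W(k+K,n)\le\mathbb E\ln W(k,n+n')+K(y\Lambda+3\varepsilon).$$

The random vector $n'$ counts the $K$ deadlines and $K$ releases supplied by that lemma.

Start with no thresholds and $K\lfloor(M-\sqrt M)/K\rfloor$ arcs. Omitting the other arcs only lowers the energy. Iterate until no arc is left, and fill the last $O(\sqrt M)$ stubs using the map $x\equiv1$. We obtain

$$\ln\mathbb E\,e^{-yE_D(G)}\le\mathbb E\ln W(0,n)+M(y\Lambda+3\varepsilon)+O(\sqrt M).\tag{8}$$

Here $n$ is built in $M$ steps. Step $j$ adds a deadline at $x_j(s_j)$ and a release at $x_j(t_j)$. The map $x_j$ is non-decreasing and is determined by the earlier steps, while $s_j\sim\hat b$ and $t_j\sim\hat a$ are fresh.

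*Using admissibility.* Let $\xi_j(x)=\sup\{\xi:x_j(\xi)\le x\}$, with $\sup\emptyset=0$. Put

$$\bar S(x)=\frac1M\sum_j\hat B(\xi_j(x)),\qquad \bar T(x)=\frac1M\sum_j\hat A(\xi_j(x)).$$

These are distribution functions on $\{0,\dots,D\}$. Since $\mathcal K$ is convex, $(\bar S(x),\bar T(x))\in\mathcal K$ for every $x$.

Let $\bar n$ be $M$ times the vector of increments of $\bar S$ and $\bar T$. Then $n-\bar n$ is a sum of bounded martingale differences, so $\mathbb E|n-\bar n|_1=O(\sqrt M)$.

*The decoupled system.* Fix $\bar S$ and $\bar T$. Give every out-stub a new independent time $s\sim\hat b$, and every in-stub a new independent time $t\sim\hat a$. Round these times to the positions

$$\min\{x:\hat B(s)\le\bar S(x)\},\qquad \min\{x:\hat A(t)\le\bar T(x)\}.$$

The resulting count vector $n''$ satisfies $\mathbb E|n''-\bar n|_1=O(\sqrt M)$. Given $n''$, the thresholds are uniformly assigned to the stubs.

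A vertex in layer $x+1$ violates its deadlines with $\hat B(s)\le\bar S(x)$ and its releases with $\hat A(t)>\bar T(x)$. There is a $\xi$ with $\hat B(\xi)\le\bar S(x)$ and $\hat A(\xi)\ge\bar T(x)$. Almost surely, the vertex placed at $\xi$ violates only thresholds from this same list. So the layered cost of vertex $i$ is at least its cost $V_i$ computed from the unrounded times.

Let $\Sigma=\sum f_*(s)+\sum g_*(t)$, summed over all stubs. By the definition of $\hat a$ and $\hat b$,

$$\mathbb E\,e^{-y\sum_iV_i+y\Sigma}=Z_{\rm arc}^{-2M}\prod_iZ_{d_i^-,d_i^+}.$$

The conditional mean of $\Sigma$ given the rounded positions depends only on $n''$, and $\mathbb E\Sigma=M(\Lambda+Q_*)$. Replace each $V_i$ by the layered cost and apply Jensen's inequality twice. This shows that the left side is at least

$$\exp\big(\mathbb E\ln W(0,n'')+yM(\Lambda+Q_*)\big).$$

Finally, $|\ln W(0,n)-\ln W(0,n'')|\le y|n-n''|_1$ and $yQ_*=-\ln Z_{\rm arc}$. Therefore

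$$\mathbb E\ln W(0,n)+My\Lambda\le\sum_i\ln Z_{d_i^-,d_i^+}-M\ln Z_{\rm arc}+O(\sqrt M).$$

Since $|\ln Z_{k,l}|\le y(k+l)$, the right side is $-yN\Phi+o(N)$. Combine this with (7) and (8), and let $\varepsilon\to0$. The probability bound follows from Markov's inequality. ∎

## 4 Results on three random digraph ensembles

We generate the ensembles of [1] as follows.

- **BRR:** every vertex has $\alpha$ in-stubs and $\alpha$ out-stubs.
- **RR:** every vertex has $2\alpha$ stubs. These are paired at random, and each pair is oriented by a fair coin.
- **ER:** the arcs are $\lfloor\alpha N\rfloor$ independent uniform ordered pairs of vertices.

Given its degrees, each digraph has the law of Sec. 2, and the assumptions made there hold in probability. Each is simple with probability bounded away from zero. Statements that hold with high probability therefore also hold for the simple versions.

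### 4.1 Balanced regular digraphs

Define rational functions $r_n$, which are the Rayleigh functions up to normalization, by

$$r_1(\lambda)=\frac1{\lambda-1},\qquad r_n(\lambda)=\frac1{\lambda-n}\sum_{k=1}^{n-1}r_k(\lambda)\,r_{n-k}(\lambda).$$

Let $\tau_n(y)$ be the inverse Laplace transform of $r_n$, that is, the sum of the residues of $e^{\lambda y}r_n(\lambda)$. Put

$$R_\alpha(y)=\frac{\alpha!\,(\alpha-1)!\;q^\alpha\,\tau_\alpha(y)}{[\,y(1-q)\,]^{\alpha-1}}.\tag{9}$$

For example,

$$R_2(y)=\frac2y-\frac2{e^y-1},\qquad R_3(y)=\frac{3\,[\,1-8q+(2y^2+6y+7)q^2\,]}{y^2(1-q)^2}.$$

**Theorem 2.** *For BRR digraphs of fixed integer arc density $\alpha\ge1$, and every $y>0$,*

$$\mathbb E\,e^{-y\,\mathrm{fas}(G)}\le R_\alpha(y)^N\,e^{o(N)}.$$

*In particular, with high probability, $\rho\ge-\dfrac{\ln R_\alpha(y)}{\alpha y}-o(1)$.*

*Proof.* In a balanced digraph, a cyclic shift of an ordering does not change its number of feedback arcs [17]. This suggests a trial whose reweighted surveys are uniform. Take

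$$a(t)=e^{-y(1-t)}/\kappa,\qquad b(s)=e^{-ys}/\kappa.$$

Then $f_*(\xi)=1-\xi$, $g_*(\xi)=\xi$, $Z_{\rm arc}=q/\kappa$ and $\hat a=\hat b=1$. The trial is admissible, and it remains to show that $Z_{\alpha,\alpha}/Z_{\rm arc}^\alpha=R_\alpha(y)$.

Let $w(\xi)=\#\{i:t_i\le\xi\}-\#\{j:s_j\le\xi\}$. Almost surely $V_{\alpha,\alpha}=\alpha-\max w$, and $\sum_js_j-\sum_it_i=\int w$. Changing to uniformly distributed times, we get

$$\frac{Z_{\alpha,\alpha}}{Z_{\rm arc}^\alpha}=\Big(\frac q\kappa\Big)^\alpha\,\mathbb E\,e^{y\mathcal A},\qquad \mathcal A=\int_0^1(\max w-w).\tag{10}$$

The area $\mathcal A$ is unchanged when all times are rotated modulo one. Starting from one of the $2\alpha$ times chosen at random, the spacings on the circle are uniform on a simplex. On these spacings, $1+\max w-w$ takes values $\ell_1,\dots,\ell_{2\alpha}$. These values form a closed $\pm1$ walk with minimum $1$. The walk is uniform among the $\binom{2\alpha}\alpha$ such walks and independent of the spacings. Hence the function

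$$y\mapsto\binom{2\alpha}{\alpha}\frac{y^{2\alpha-1}}{(2\alpha-1)!}\,\mathbb E\,e^{y(\mathcal A+1)}\tag{11}$$

has the Laplace transform $c_\alpha(\lambda)=\sum_{\rm walks}\prod_i(\lambda-\ell_i)^{-1}$.

To compute $c_\alpha$, consider the formal series $F_\lambda(z)=\sum_{n\ge1}r_n(\lambda)z^n$. It is the unique series without constant term that satisfies

$$zF_\lambda'=\lambda F_\lambda-F_\lambda^2-z.\tag{12}$$

Substitution shows that $\lambda-1-z/F_\lambda$ satisfies (12) with $\lambda-1$ in place of $\lambda$. Therefore

$$F_\lambda=\frac z{\lambda-1-F_{\lambda-1}}.$$

This is the first-return recursion for walks on the positive integers from $1$ to $1$, with weight $(\lambda-\ell)^{-1}$ for each visit to level $\ell$. So $r_n$ is the total weight of such walks with $2n-1$ visits.

A closed walk with minimum $1$ is a cycle of excursions from level $1$, each with generating function $F_{\lambda-1}/(\lambda-1)$. Thus

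$$\sum_n\frac{c_n(\lambda)}{2n}z^n=-\ln\Big(1-\frac{F_{\lambda-1}}{\lambda-1}\Big)=\ln\frac{(\lambda-1)F_\lambda}z.$$

Differentiating and using (12) gives $c_n(\lambda)=2\big(r_n(\lambda-1)-r_n(\lambda)\big)$. The function (11) therefore equals $2(e^y-1)\tau_\alpha(y)$. Substituting this in (10) gives (9). ∎

Table 1 evaluates (9). At each of $\alpha=2,\dots,10$ the bound exceeds the RS prediction of [1]. With high probability, feedback arc sets of the predicted sizes do not exist.

**Table 1.** Lower bounds on $\rho$ for BRR digraphs, obtained from (9) at the listed $y$ and rounded down.

| $\alpha$ | $y$ | Theorem 2 | RS prediction [1] |
|---|---|---|---|
| 2 | 3.5 | 0.096 | 0.0939 |
| 3 | 3.0 | 0.149 | 0.1456 |
| 4 | 2.7 | 0.183 | 0.1800 |
| 5 | 2.5 | 0.209 | 0.2053 |
| 6 | 2.3 | 0.229 | 0.2250 |
| 7 | 2.2 | 0.245 | 0.2411 |
| 8 | 2.0 | 0.258 | 0.2547 |
| 9 | 1.9 | 0.269 | 0.2661 |
| 10 | 1.8 | 0.279 | 0.2760 |

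### 4.2 Erdős–Rényi and regular digraphs

Let $\beta_\ell=2^{-\ell}\binom{\ell}{\lfloor\ell/2\rfloor}$. For $u\in[0,1]$ put $\chi(u)=\mathbb E\,\beta_\ell$, where $\ell\sim\mathrm{Poisson}(2\alpha u)$ for ER and $\ell\sim\mathrm{Binomial}(2\alpha-1,u)$ for RR. In the ER case $\chi(u)=e^{-2\alpha u}[I_0(2\alpha u)+I_1(2\alpha u)]$, where $I_0,I_1$ are modified Bessel functions.

**Theorem 3.** *For ER and RR digraphs of fixed arc density, with high probability,*

$$\rho\ge\max_{0\le p\le1}\int_0^p\big(1-u-\chi(u)\big)\,du-o(1).$$

*Proof.* Divide $[0,1]$ into thirds. Let $a$ put mass $1-p$ on the first third and mass $p$ on the second. Let $b$ put mass $p$ on the second third and mass $1-p$ on the last. Take both uniform within each third.

Then $b/a$ is non-decreasing, so the trial is admissible for every $y$. As $y\to0$,

$$\Phi\to\sum_{k,l}\pi(k,l)\,\mathbb EV_{k,l}-\frac{\alpha p^2}2.$$

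Only times in the middle third contribute to $V_{k,l}$. Their number $\ell$ at a vertex is $\mathrm{Poisson}(2\alpha p)$ for ER and $\mathrm{Binomial}(2\alpha,p)$ for RR. Each is independently a release or a deadline with probability $\frac12$.

The mean vertex cost is therefore $\alpha p-\mathbb E\,m_\ell$, where $m_\ell$ is the mean maximum of a simple random walk of $\ell$ steps. Since $m_{\ell+1}-m_\ell=\beta_\ell/2$, we have $\frac d{dp}\mathbb E\,m_\ell=\alpha\chi(p)$. Divide by $\alpha$ and apply Theorem 1. ∎

For ER digraphs the integrand is $(\alpha-1)u-\alpha^2u^2+O(u^3)$. The bound is thus positive for every $\alpha>1$, which is the whole range in which a giant strongly connected component exists. It is asymptotic to $(\alpha-1)^3/6$ as $\alpha\downarrow1$.

At $\alpha=5$, the choice $p=0.7$ gives $\rho\ge0.125$ for ER and $\rho\ge0.120$ for RR. The best solutions reported in [1] have densities $0.1404$ and $0.1349$. These two bounds lie below the RS predictions, $0.1326$ and $0.1281$, and so do not decide whether those are exact.

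## 5 Conclusion and outlook

We have shown that every admissible 1RSB trial bounds the minimum number of feedback arcs of a sparse random digraph from below. For balanced regular digraphs the bound is explicit and rules out the RS values of [1] for $2\le\alpha\le10$. At $\alpha=5$ it lies about five percent below the density reached by the nested-BPR algorithm of [1].

We have not shown that any of these bounds is attained, and further steps of replica symmetry breaking may raise them. For RR and ER digraphs it would be natural to let the surveys vary from arc to arc, which our proof does not cover. Admissibility is used only once, to average the placements in Sec. 3.4, and we do not know whether it can be dropped.
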